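\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{enumerate}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\ConvFDD}{\overset{f.d.d.}{\longrightarrow}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Multivariate Hermite limits with sufficiently many memory parameters determine their noise up to one sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

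\begin{document}
\maketitle

\begin{abstract}
Apply several multilinear polynomial-form filters to one i.i.d.\ sequence $\{\epsilon_i\}$:
\[
X_j(n)=\sum_{1\le i_1<\ldots<i_{k_j}<\infty}a_{i_1,j}\ldots a_{i_{k_j},j}\,\epsilon_{n-i_1}\ldots\epsilon_{n-i_{k_j}},\qquad a_{i,j}=i^{d_j-1}L_j(i).
\]
If every output has long memory, the normalized partial sums converge to a vector of Hermite processes driven by a single Brownian motion $W$. How much of $W$ can be recovered from this vector? When all the orders $k_j$ are even, the vector does not distinguish $W$ from $-W$. We prove that nothing else is lost if there are enough different filters. For each $d_*\in(1/4,1/2)$ there is a finite $J_0$ such that, whenever the $d_j$ take at least $J_0$ distinct values in $[d_*,1/2)$, the increments of the vector on any interval $[s,t]$ determine $W$ on all of $(-\infty,t]$ up to one global sign. Under this assumption we identify the natural filtration of the limit and solve its nonlinear prediction problem. The least possible $J_0$ is not determined.
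\end{abstract}

\noindent\textbf{2020 AMS Classification:} 60G18, 60G22, 60G25, 60F05

\section{Introduction}

Long memory is often modeled by passing an i.i.d.\ sequence $\{\epsilon_i\}$, with mean $0$ and variance $1$, through a linear filter with weights $a_i=i^{d-1}L(i)$, where $0<d<1/2$ and $L$ is slowly varying. The normalized partial sums of the noise converge to a Brownian motion $W$, and those of the output converge to a fractional integral of $W$. This integral can be inverted. The past of the limit therefore carries the same information as the past of $W$, and the prediction theory of fractional Brownian motion rests on that fact.

The nonlinear analogue is the \emph{multilinear polynomial-form process} of order $k$,
\begin{equation}\label{eq:X}
X(n)=\sum_{1\le i_1<\ldots<i_k<\infty}a_{i_1}\ldots a_{i_k}\epsilon_{n-i_1}\ldots\epsilon_{n-i_k}.
\end{equation}
It is \emph{long-range dependent} (LRD) when $d>\frac12(1-\frac1k)$, and its normalized partial sums then converge to a \emph{Hermite process} $Z_d^{(k)}$, which is a $k$-tuple Wiener-It\^o integral with respect to $W$ \citep{Sur82}. \citet{BT13a} applied $J$ such filters to the same noise and studied
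\begin{equation}\label{eq:Y}
\mathbf Y_N(t)=\big(Y_{1,N}(t),\ldots,Y_{J,N}(t)\big),\qquad Y_{j,N}(t)=\frac1{A_j(N)}\sum_{n=1}^{[Nt]}X_j(n),
\end{equation}
where $A_j(N)>0$ makes the variance at $t=1$ tend to $1$. They showed that the short-range dependent components of order at least $2$ converge to Brownian motions independent of $W$, and that the LRD components converge to a vector
\begin{equation}\label{eq:Z}
\mathbf Z=\big(Z_{d_1}^{(k_1)},\ldots,Z_{d_J}^{(k_J)}\big)
\end{equation}
of dependent Hermite processes, all driven by $W$.

The independence in this picture is now well understood; see \citet{BT13b,BT14}, \citet{NR14} and \citet{NNP16}. We ask how strong the dependence is. What do the components of $\mathbf Z$ jointly know about $W$, and hence about the limit produced by any other filter?

The difficult case is the one in which all the orders are even. Write $\xi_j$ for the fractional Gaussian noise with parameter $d_j$, a random generalized function. Then $\mathbf Z$ records even Wick powers of the $\xi_j$. Formally these show the size of $\xi_j(x)$ at each point $x$ and hide its sign. There are no point values, so one cannot follow the sign by continuity.

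We show that finitely many filters nevertheless determine the noise exactly, up to a single sign. Suppose that the $d_j$ take at least $J_0$ distinct values in $[d_*,1/2)$, where $d_*>1/4$ and $J_0$ depends only on $d_*$. Then the increments of $\mathbf Z$ on an interval $[s,t]$, however short, determine $\pm W$ on $(-\infty,t]$. In particular they determine the past of $\mathbf Z$ itself, and the past of every other even-order Hermite process driven by $W$. This gives an innovation process for $\mathbf Z$ and an explicit best predictor. If all the orders are at least $3$, then $J_0$ can be taken to be an absolute constant. We do not compute $J_0$, and we do not know whether two distinct parameters suffice.

The closest earlier results concern variations. \citet{TV09} and \citet{CTV11} proved that the renormalized quadratic variation of a Hermite process of order at least $2$ converges in $L^2$ to a Rosenblatt variable. \citet{CRTT14} found that Gaussian limits can occur for the sum of two dependent Hermite processes of consecutive orders. When all the orders are even, variations lead to local products such as $\xi_i(x)\xi_j(x)$, whereas we need $\xi_i(x)\xi_j(y)$ for distant points $x$ and $y$. A related reconstruction problem, for imaginary multiplicative chaos, was solved by \citet{AJ21}. Sign retrieval from exact unsigned wavelet coefficients of a deterministic function was studied by \citet{ADGT17}. In our setting the coefficients are available only with an error, whose relative size is the same at all scales.

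The proof has three steps. First, a linear combination of many power-law filters is close to a smooth filter. Polarization, used as in \citet{ABFM14}, then gives the relative signs of neighboring coefficients in a time-scale graph, with a small but fixed rate of mistakes. Second, we make these relative signs consistent. This is a synchronization problem \citep{AMMSS18}, which we treat with the minimum weight decoder of \citet{DKLP02} and a cluster argument like that of \citet{KP13}. The resulting signs are still wrong at a small fraction of the sites. Third, we remove the effect of the remaining errors by averaging. The signs allow us to form an odd statistic of Hermite rank one (compare \citealp{BT18}). We leave the two filters of longest memory out of the first two steps, so that the decoder has shorter memory than the signal which this statistic extracts.

Section \ref{sec:pre} contains the notation and two facts about fractional noises. The results are stated in Section \ref{sec:res}, the main one being Theorem \ref{Thm:main}. They are proved in Section \ref{sec:proof}.

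\section{Preliminaries}\label{sec:pre}

Let $W$ be a two-sided Brownian motion with $W(0)=0$. We write $W(f)=\int f\,dW$ for $f\in L^2(\R)$, and $I_k$ for the $k$-tuple Wiener-It\^o integral. All $\sigma$-fields are completed. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, and the norm and inner product of $L^2(\R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. With the convention $\hat f(\lambda)=\int e^{-i\lambda x}f(x)dx$, put
\[
g_d(x)=\frac{x_+^{d-1}}{\Gamma(d)},\qquad \hat g_d(\lambda)=(i\lambda)^{-d},\qquad 0<d<1/2 .
\]

\begin{Def}
The process (\ref{eq:X}) is LRD if $a_i=i^{d-1}L(i)$, where $L$ is slowly varying and eventually positive, and $\frac12(1-\frac1k)<d<\frac12$. We call $d$ the \emph{memory parameter} of the filter. For such $k$ and $d$, the Hermite process is
\[
Z_d^{(k)}(t)=I_k(f^{(t)}_{k,d}),\qquad f^{(t)}_{k,d}(x_1,\ldots,x_k)=c_{k,d}\int_0^t\prod_{l=1}^k g_d(u-x_l)\,du,\qquad t\ge0,
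\]
where $c_{k,d}>0$ gives unit variance at $t=1$.
\end{Def}

We use the following part of Theorem 3.5 of \citet{BT13a}.

\begin{Thm}\label{Thm:BT}
Let $W_N(t)=N^{-1/2}\sum_{n=1}^{[Nt]}\epsilon_n$. If $X_1,\ldots,X_J$ are LRD, then $(W_N,\mathbf Y_N)\ConvFDD(W,\mathbf Z)$, where $\mathbf Z$ is given by (\ref{eq:Z}).
\end{Thm}

Set $\alpha_j=1-2d_j$, so that the LRD condition reads $k_j\alpha_j<1$. The generalized process $\xi_j(x)=W(g_{d_j}(x-\cdot))$ has cross-covariances
\[
C_{ij}(x-y)=\int g_{d_i}(x-u)g_{d_j}(y-u)\,du=c_{ij}^{\pm}\,|x-y|^{-(\alpha_i+\alpha_j)/2},
\]
where $c^\pm_{ij}>0$ and $\pm$ is the sign of $x-y$. For a bounded interval $\Delta$ and $\alpha_{j_1}+\ldots+\alpha_{j_k}<1$, the integrated Wick product is
\[
[\xi_{j_1}\cdots\xi_{j_k}](\Delta)=I_k\Big(\int_\Delta g_{d_{j_1}}(x-\cdot)\otimes\cdots\otimes g_{d_{j_k}}(x-\cdot)\,dx\Big).
\]
We extend this notation multilinearly, and we omit the brackets when $k=1$. The increment of $Z^{(k_j)}_{d_j}$ over $\Delta$ is $c_{k_j,d_j}[\xi_j^{k_j}](\Delta)$. Since all the $C_{ij}$ are positive, Wick's formula gives, for any bounded kernel $K$,
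\begin{equation}\label{eq:pos}
\Big\|\int_\Delta\int_{\Delta'}K(x,y)\,\xi_i(x)\xi_j(y)\,dy\,dx\Big\|_2\le\sup|K|\;\|\xi_i(\Delta)\xi_j(\Delta')\|_2 .
\end{equation}
Here the double integral stands for its second chaos part plus its mean.

We refer to \citet{NP12} for the product formula, hypercontractivity, the Malliavin derivative $D$, and the Poincar\'e inequality $\Var F\le\E\|DF\|^2$.

The first proposition is a bilinear form of the result of \citet{CTV11}.

\begin{Pro}\label{Pro:var}
Let $d_i,d_j>1/4$ and $\beta=\alpha_i+\alpha_j$, and let $k\ge1$ satisfy $k\alpha_i<1$ and $k\alpha_j<1$. Divide a bounded interval $\Delta$ into equal intervals $\Delta_1,\ldots,\Delta_N$, and put $P_m=[\xi_i^k](\Delta_m)\,[\xi_j^k](\Delta_m)$. Then for some $c>0$, as $N\to\infty$,
\[
N^{1-(k-1)\beta/2}\sum_{m=1}^N(P_m-\E P_m)\longrightarrow c\,[\xi_i\xi_j](\Delta)\quad\text{in }L^2(\Omega).
\]
\end{Pro}

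\begin{proof}
Rescale so that $\Delta_m=[m-1,m]$. By the product formula, $P_m-\E P_m=\sum_{r=1}^kc_rP_{m,r}$, where $c_r>0$ and $P_{m,r}$ is the integral over $\Delta_m^2$ of the Wick product $:\!\xi_i(x)^r\xi_j(y)^r\!:$ against the integrable weight $C_{ij}(x-y)^{k-r}$. The stationary sequence $\{P_{m,r}\}_m$ has covariance $O(n^{-r\beta})$ at lag $n$.

Let $c'>0$ be the integral of the weight for $r=1$. Then $P_{m,1}-c'[\xi_i\xi_j](\Delta_m)$ is the integral of $:\!\xi_i(x)\xi_j(y)\!:$ against a finite signed measure of total mass zero. By the mean value theorem its covariance is $O(n^{-\beta-1})$. Since $\beta<1$, we get
\[
\Big\|\sum_{m=1}^N(P_m-\E P_m)-c_1c'[\xi_i\xi_j]([0,N])\Big\|_2=o(N^{1-\beta/2}).
\]
The norm of $[\xi_i\xi_j]([0,N])$ is a constant times $N^{1-\beta/2}$. Scaling back gives the claim.
\end{proof}

The second proposition is a one-sided version of the uniqueness property of fractional integrals which goes back to \citet{Rie38}.

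\begin{Pro}\label{Pro:span}
\begin{enumerate}[(a)]
\item The variables $\xi_j(\Delta)$, where $\Delta$ ranges over all bounded intervals, span a dense subspace of $\{W(f):f\in L^2(\R)\}$.
\item If $d_i<d_j$ and $s<t$, then the variables $\xi_i(\Delta)$ and $\xi_j(\Delta)$, where $\Delta$ ranges over the compact subintervals of $(s,t)$, span a dense subspace of $\{W(f):f\in L^2(-\infty,t]\}$.
\end{enumerate}
\end{Pro}

\begin{proof}
We have $\E[\xi_j(\Delta)W(f)]=\int_\Delta g_{d_j}*f$. For $f\in L^2(\R)$, the function $u=g_d*f$ belongs to $L^p$ with $1/p=1/2-d$, and
\begin{equation}\label{eq:marchaud}
f=\lim_{r\downarrow0}\frac d{\Gamma(1-d)}\int_r^\infty\frac{u(\cdot)-u(\cdot-y)}{y^{1+d}}\,dy\quad\text{in }L^2(\R)
\end{equation}
\citep[Theorems 5.3 and 6.1]{SKM93}. Thus $u=0$ implies $f=0$, which proves (a).

For (b), let $f\in L^2(-\infty,t]$ be such that $W(f)$ is orthogonal to the given variables. Put $u=g_{d_i}*f$ and $\delta=d_j-d_i$. Both $u$ and $g_\delta*u=g_{d_j}*f$ vanish a.e.\ on $(s,t)$. Hence
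\[
\int_{-\infty}^s(x-y)^{\delta-1}u(y)\,dy=\frac1{\Gamma(1-\delta)}\int_0^\infty e^{-\lambda(x-s)}\lambda^{-\delta}\int_{-\infty}^se^{-\lambda(s-y)}u(y)\,dy\,d\lambda
\]
vanishes for a.e.\ $x\in(s,t)$. By H\"older's inequality and $d_j<1/2$, the integrals converge absolutely for $x>s$. They are analytic in $x$, so they vanish for all $x>s$. Uniqueness of the Laplace transform, used twice, gives $u=0$ on $(-\infty,s)$. So $u=0$ on $(-\infty,t)$, and $f=0$ by (\ref{eq:marchaud}).
\end{proof}

\section{Multivariate reconstruction results}\label{sec:res}

For $0\le s<t$, let $\cG_{s,t}$ be the $\sigma$-field generated by the increments of $\mathbf Z$ in $[s,t]$. For $t\ge0$, put
\[
\cF_t=\sigma\{W(f):f\in L^2(-\infty,t]\},\qquad \cE_t=\sigma\{W(f)W(f'):f,f'\in L^2(-\infty,t]\}.
\]
Let $\theta=\sign W(-1)$ and $\widetilde W=\theta W$. Since $\theta W(f)=W(-1)W(f)/|W(-1)|$, the $\sigma$-field $\cE_t$ is generated by $\{\widetilde W(u),u\le t\}$. It consists of the events of $\cF_t$ which are invariant under $W\mapsto-W$. The sign $\theta$ is independent of $\cE_t$, and $\cF_t=\cE_t\vee\sigma(\theta)$. So $\cE_t$ is the past of the noise up to one sign.

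\begin{Thm}\label{Thm:main}\textbf{Reconstruction of the noise.}
For every $d_*\in(1/4,1/2)$ there is a finite $J_0=J_0(d_*)$ with the following property. Let $\mathbf Z$ be a vector (\ref{eq:Z}) of Hermite processes driven by $W$, and suppose that
\begin{equation}\label{eq:rich}
d_1,\ldots,d_J\ \text{ take at least $J_0$ distinct values in }[d_*,1/2).
\end{equation}
Then for all $0\le s<t$,
\[
\cG_{s,t}=\begin{cases}\cE_t&\text{if all the orders $k_j$ are even,}\\ \cF_t&\text{otherwise.}\end{cases}
\]
\end{Thm}

\begin{Rem}
The number $J_0$ does not depend on the orders or on the gaps between the $d_j$. A Hermite process of order at least $3$ has $d>1/3$, so the absolute constant $J_0(1/3)$ serves for all vectors of such processes.
\end{Rem}

\begin{Rem}
Different memory parameters are needed. Suppose that all the $d_j$ equal $d$. Take a smooth $u\ne0$ with compact support in $(-\infty,s)$, and let $f$ be the restriction to $(-\infty,t]$ of its fractional derivative of order $d$. Then $f\neq0$ and $g_d*f=0$ on $[s,t]$. So $W(f)^2$ is independent of $\cG_{s,t}$, whatever the orders. Thus $J_0\ge2$. Our proof gives no useful numerical upper bound.
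\end{Rem}

\begin{Thm}\label{Thm:pred}\textbf{Prediction and innovation.}
Assume (\ref{eq:rich}). For $0\le s<t\le u$ and every $j$,
\[
\E\big[Z^{(k_j)}_{d_j}(u)\,\big|\,\cG_{s,t}\big]=I_{k_j}\big(f^{(u)}_{k_j,d_j}\mathbf 1_{(-\infty,t]^{k_j}}\big).
\]
If all the orders are even, then $\{\widetilde W(t),t\ge0\}$ is a Brownian motion independent of $\cE_0$, and $\cG_{0,t}=\cE_0\vee\sigma\{\widetilde W(u),0\le u\le t\}$ for every $t>0$.
\end{Thm}

For order $2$ it is enough to observe one linear combination of the components.

\begin{Thm}\label{Thm:scalar}\textbf{Scalar case.}
Let $J\ge J_0(d_*)$ and $d_*\le d_1<\ldots<d_J<1/2$, and let $c_1,\ldots,c_J$ be nonzero real numbers. Then for $0\le s<t$, the increments of $\sum_jc_jZ^{(2)}_{d_j}$ in $[s,t]$ generate $\cE_t$.
\end{Thm}

We now return to the partial sums. The $\epsilon_i$ are only assumed to be i.i.d.\ with mean $0$ and variance $1$.

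\begin{Thm}\label{Thm:discrete}\textbf{Partial sums.}
Let the components of $\mathbf Y_N$ in (\ref{eq:Y}) be LRD and satisfy (\ref{eq:rich}). For $l=1,\ldots,M$, let $t_l\in[0,1]$, and let $Y'_{l,N}$ be either $W_N$, with $k_l'=1$, or the normalized partial sum process of any LRD process (\ref{eq:X}) of order $k'_l$ built on the same noise. For every $s\in[0,1)$ and $\eta>0$, there are $u_1,\ldots,u_r\in[s,1]$ and continuous functions $\Psi_l$ such that, with $\mathbf V_N=(\mathbf Y_N(u_i)-\mathbf Y_N(s))_{i\le r}$,
\[
\limsup_{N\to\infty}P\Big(\min_{\vartheta=\pm1}\max_{l\le M}\big|\Psi_l(\mathbf V_N)-\vartheta^{k'_l}Y'_{l,N}(t_l)\big|\ge\eta\Big)\le\eta .
\]
The $u_i$ and $\Psi_l$ depend neither on the law of $\epsilon_0$ nor on the slowly varying functions.
\end{Thm}

\begin{Rem}
Under (\ref{eq:rich}), the mixed limit theorem of \citet{BT13a} thus becomes a dichotomy. Add any further filter of the kind considered there, and look at its limit on $[0,1]$. If it is short-range dependent and of order at least $2$, the limit is independent of $\mathbf Z$. In every other case it is a function of $\{\mathbf Z(t),0\le t\le1\}$ and of the single sign $\theta$.
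\end{Rem}

\section{Proofs for the multivariate reconstruction results}\label{sec:proof}

Theorem \ref{Thm:main} is obtained from four lemmas. Fix $d_*$, fix $\kappa\in(1/4,d_*)$, and put
\[
\omega(\lambda)=\max(|\lambda|^{-\kappa},|\lambda|^{-3/4}).
\]
Fix also a real even Schwartz function $w$ such that $0\le\hat w\le1$, $\hat w=1$ on $[-2\pi,2\pi]$, and $\hat w=0$ outside $[-3\pi,3\pi]$.

\subsection{Approximation of a smooth filter}

The first lemma is of M\"untz type. The delay $t_0$ appears because our filters are causal.

\begin{Lem}\label{Lem:muntz}
For every $h\in(0,1)$ there are $t_0>0$ and $J_1<\infty$ with the following property. For any distinct $d_1,\ldots,d_{J_1}\in[d_*,1/2)$, there are real linear combinations $\psi_0,\psi_1$ of $g_{d_1},\ldots,g_{d_{J_1}}$ such that
\begin{equation}\label{eq:approx}
|\hat\psi_l(\lambda)-e^{-i\lambda(t_0-l)}\hat w(\lambda)|\le h^2\omega(\lambda),\qquad\lambda\ne0,\quad l=0,1 .
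\end{equation}
\end{Lem}

\begin{proof}
Let $\mathcal B$ be the complex Banach space of continuous functions on $\R\setminus\{0\}$ with finite norm $\sup|f|/\omega$. For large $t_0$, each $w(\cdot-t_0+l)$ is as close as we wish, in $L^1$ and together with its derivative, to a real function $u\in C_c^\infty(0,\infty)$. Since $\min(1,|\lambda|^{-1})\le\omega(\lambda)$, the Fourier transforms are then close in $\mathcal B$. So it suffices to approximate $\hat u$ for a fixed such $u$.

Put $e_z(\lambda)=\Gamma(z)(i\lambda)^{-z}$. The map $z\mapsto e_z$ is holomorphic from the strip $\kappa<\operatorname{Re}z<3/4$ into $\mathcal B$. It is bounded on the line $\operatorname{Re}z=1/2$, because $|\Gamma(1/2+iy)|^2=\pi/\cosh\pi y$. The function $M(y)=\int u(x)x^{-1/2-iy}dx$ decreases rapidly, and Mellin inversion gives $u(x)=(2\pi)^{-1}\int M(y)x^{-1/2+iy}dy$ for $x>0$. Take Laplace transforms and let the argument tend to $i\lambda$. This yields
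\begin{equation}\label{eq:mellin}
\hat u=\frac1{2\pi}\int M(y)\,e_{1/2+iy}\,dy ,
\end{equation}
where the integral converges absolutely in $\mathcal B$.

Suppose that for some $c>0$ and every $n$, there are $n$ distinct points $d\in[d_*,1/2)$ such that the span of the corresponding $e_d$ is at distance at least $c$ from $\hat u$. By the Hahn-Banach theorem, there are functionals $\phi_n$ of norm $1$ which vanish on these spans and satisfy $|\phi_n(\hat u)|\ge c$. The holomorphic functions $z\mapsto\phi_n(e_z)$ are locally uniformly bounded, and the $n$th one has at least $n$ zeros in the compact set $[d_*,1/2]$. By the theorems of Montel and Hurwitz they tend to $0$ throughout the strip. Then $\phi_n(\hat u)\to0$ by (\ref{eq:mellin}) and dominated convergence, a contradiction.

Finally, $u$ and the $g_d$ are real, so replacing the coefficients by their real parts does not increase the error.
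\end{proof}

From now until the end of the proof of Theorem \ref{Thm:main}, we take
\[
J=J_1+2,\qquad d_*\le d_1<\ldots<d_J<1/2,
\]
and we build $\psi_0,\psi_1$ from $d_1,\ldots,d_{J-2}$ only. The value of $h$ will be fixed after Lemma \ref{Lem:decode}.

\subsection{Relative signs with few mistakes}

Consider the graph with vertices $(n,m)$, where $n\ge0$ and $m\in\Z$. The vertex $(n,m)$ has \emph{level} $n$ and \emph{position} $m4^{-n}$. It is joined to $(n,m+1)$ by a horizontal edge and, if $m$ is even, to $(n+1,4m)$ by a vertical edge. Both edges are said to have level $n$.

We attach a filter $\psi_v$ and an interval $\Delta_v$ to every vertex or edge $v$. If $p=(n,m)$ and $l\in\{0,1\}$ is the parity of $m$, put
\[
\psi_p(x)=2^n\psi_l(4^nx),\qquad\Delta_p=4^{-n}[m-l,\,m-l+h].
\]
If $e$ joins $p=(n,m)$ to $q=(n,m+1)$ or to $q=(n+1,4m)$, put
\[
\psi_e=\psi_p+\psi_q,\qquad\Delta_e=4^{-n}[m,\,m+h].
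\]
The $g_d$ are homogeneous, so each $\psi_v$ is a linear combination of $g_{d_1},\ldots,g_{d_{J-2}}$. Let $\xi_v$ be the same linear combination of $\xi_1,\ldots,\xi_{J-2}$, and set
\[
G_v=\frac{\xi_v(\Delta_v)}{|\Delta_v|},\qquad Q_v=\frac{[\xi_v^2](\Delta_v)}{|\Delta_v|}+\E G_v^2,\qquad R_v=Q_v-G_v^2 .
\]
The variables $Q_v$ will be observable, thanks to Proposition \ref{Pro:var}.

Let $\{\zeta_v\}$ be i.i.d.\ standard normal variables independent of $W$. They serve only to smooth the sign function in Lemma \ref{Lem:average}. For a vertex $p$ and an edge $e=\{p,q\}$, define
\[
U_p=G_p,\qquad U_e=Q_e-Q_p-Q_q,\qquad\sigma_p=\sign(U_p+h\zeta_p),\qquad y_e=\sign(U_e+h\zeta_e).
\]
We regard $y_e$ as a guess of $\sigma_p\sigma_q$. The set of \emph{mistakes} is $\cM=\{e=\{p,q\}:y_e\ne\sigma_p\sigma_q\}$.

\begin{Lem}\label{Lem:mistakes}
For every $\eta>0$ there is $h\in(0,1)$, depending only on $\eta$ and $\kappa$, such that (\ref{eq:approx}) implies
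\begin{equation}\label{eq:sparse}
P(S\subset\cM)\le\eta^{|S|}\quad\text{for every finite set $S$ of edges},
\end{equation}
and $P(\sigma_p\ne\sign G_p)\le\eta$ for every vertex $p$.
\end{Lem}

\begin{proof}
In this proof the constants depend only on $\kappa$. In particular they do not depend on $t_0$, on the $d_j$, or on the coefficients of $\psi_0,\psi_1$. Call a family of events $\{A_v\}$ \emph{rare} if $P(\bigcap_{v\in S}A_v)\le\gamma(h)^{|S|}$ for all finite $S$, where $\gamma(h)$ depends only on $h$ and $\kappa$ and tends to $0$ with $h$. The family $\{h|\zeta_v|>\sqrt h\}$ is clearly rare. We exhibit four more.

\medskip\noindent\emph{Step 1: linear errors.}
For $e=\{p,q\}$ put $\delta_e=G_e-G_p-G_q$. For $p$ of level $n$ write $G_p=G_p'+G_p''$, by restricting the Fourier transform of its kernel to $|\lambda|\le3\pi4^n$ and to $|\lambda|>3\pi4^n$ respectively.

Each $\delta_e$ and each $G_p''$ has the form $W(2^nu(m-4^n\cdot))$, with $u$ in a fixed finite list. Let $\chi(\lambda)=\int_0^1e^{i\lambda x}dx$. For a horizontal edge with $m$ even, $u=0$. For a horizontal edge with $m$ odd,
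\[
\hat u(\lambda)=\chi(h\lambda)(1-e^{-i\lambda})\big(\hat\psi_1(\lambda)-e^{i\lambda}\hat\psi_0(\lambda)\big).
\]
For a vertical edge, $\hat u(\lambda)=\frac12\hat\psi_0(\lambda/4)\big(\chi(h\lambda)-\chi(h\lambda/4)\big)$. For $G''_p$, we have $|\hat u(\lambda)|=|\chi(h\lambda)\hat\psi_l(\lambda)|\mathbf 1_{\{|\lambda|>3\pi\}}$. Use (\ref{eq:approx}) and the bounds $|\chi(\lambda)|\le\min(1,2/|\lambda|)$ and $|\chi(\lambda)-1|\le|\lambda|$. In every case,
\[
|\hat u(\lambda)|\le Ch\min(|\lambda|^{1/4},|\lambda|^{-1}).
\]
For $f\in L^2(\R)$, periodization and the Cauchy-Schwarz inequality give
\[
\sum_{m\in\Z}|u*f(m)|^2\le C\int(1+|\lambda|)^{3/2}|\hat u\hat f|^2\,d\lambda\le Ch^2\int\min(|\lambda|^{1/2},|\lambda|^{-1/2})|\hat f|^2\,d\lambda .
\]
Dilating and summing over the levels, we get $\sum_{n,m}|\langle f,2^nu(m-4^n\cdot)\rangle|^2\le Ch^2\|f\|^2$. So the covariance matrices of $\{\delta_e\}$ and of $\{G''_p\}$ have operator norm at most $Ch^2$.

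If $|\delta_e|>\sqrt h$ for all $e\in S$, then one of the $2^{|S|}$ sums $\sum_{e\in S}\pm\delta_e$ exceeds $|S|\sqrt h$. Each sum is centered Gaussian with variance at most $Ch^2|S|$, so the probability is at most $(2e^{-c/h})^{|S|}$. Hence $\{|\delta_e|>\sqrt h\}$ is rare, and so is $\{|G_p''|>\sqrt h\}$.

\medskip\noindent\emph{Step 2: quadratic errors.}
We have $R_v=I_2(r_v)$, where $r_v$ is the nonnegative Hilbert-Schmidt operator with quadratic form
\begin{equation}\label{eq:rv}
\langle f,r_vf\rangle=\frac1{2|\Delta_v|^2}\int_{\Delta_v}\int_{\Delta_v}|\psi_v*f(x)-\psi_v*f(x')|^2\,dx\,dx' .
\end{equation}
Only increments of $\psi_v*f$ occur here, which makes the low frequencies harmless. Put
\[
\mu(\lambda)=\min(|\lambda|^{1/2},|\lambda|^{-2\kappa}),
\]
and let $M_n$ be the Fourier multiplier with symbol $\mu(4^{-n}\lambda)$. For $v$ of level $0$ we have $|\hat\psi_v|\le C(\mathbf 1_{\{|\lambda|\le12\pi\}}+h^2\omega)$, and therefore
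\begin{equation}\label{eq:mu}
\min(1,h^2\lambda^2)\,|\hat\psi_v(\lambda)|^2\le Ch^2\mu(\lambda).
\end{equation}
There are four filters at level $0$, and the intervals which go with any one of them are disjoint. For a given filter $\psi$, the sum of (\ref{eq:rv}) over these intervals is at most
\[
\frac1{2h^2}\int_{-h}^h\|\psi*f(\cdot+x)-\psi*f\|^2\,dx .
\]
By Plancherel's formula, (\ref{eq:mu}) and dilation,
\begin{equation}\label{eq:op}
\sum_{v\text{ of level }n}r_v\le ChM_n,\qquad\text{and hence}\qquad\Big\|\sum_vr_v\Big\|_{\mathrm{op}}\le Ch .
\end{equation}

Let $v$ have level $n$. By (\ref{eq:mu}), the form (\ref{eq:rv}) evaluated at the wave $e^{i\lambda x}$ is at most $Ch^24^{-n}\mu(4^{-n}\lambda)$. Computing the trace in the Fourier variable, we obtain
\begin{align*}
\sum_{v'\text{ of level }n'}\tr(r_vr_{v'})\le Ch\tr(r_v^{1/2}M_{n'}r_v^{1/2})&\le Ch^24^{-n}\int\mu(4^{-n}\lambda)\mu(4^{-n'}\lambda)\,d\lambda\\
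&\le Ch^2\,2^{n'-n}\,4^{-(2\kappa-1/2)|n-n'|}.
\end{align*}
The last step uses $\int\mu(\lambda)\mu(4^{-j}\lambda)d\lambda\le\int|\lambda|^{-2\kappa}\mu(4^{-j}\lambda)d\lambda=C4^{j(1-2\kappa)}$, where $C<\infty$ because $1/4<\kappa<1/2$. The numbers $\tr(r_vr_{v'})$ are nonnegative. Schur's test with the weight $2^{-n}$ on level $n$ shows that the matrix they form has norm at most $Ch^2$.

Consequently any operator $K=\sum_{v\in S}\pm r_v$ satisfies $\|K\|_{\mathrm{HS}}^2\le Ch^2|S|$, and $\|K\|_{\mathrm{op}}\le Ch$ by (\ref{eq:op}). Diagonalization shows that $\E e^{I_2(K')}\le\exp(2\|K'\|^2_{\mathrm{HS}})$ whenever $\|K'\|_{\mathrm{op}}\le1/4$. So $\E e^{cI_2(K)/h}\le e^{|S|}$ for a small $c>0$. Summing over the signs as in Step 1,
\[
P\big(|R_v|>\sqrt h\text{ for all }v\in S\big)\le\big(2e^{1-c/\sqrt h}\big)^{|S|}.
\]
Thus $\{|R_v|>\sqrt h\}$ is rare.

\medskip\noindent\emph{Step 3: small coefficients.}
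Let $B_n=\{\pi4^n\le|\lambda|\le2\pi4^n\}$. We have $G_{(0,m)}=W(u(m-\cdot))$ with $\hat u(\lambda)=\chi(h\lambda)e^{-il\lambda}\hat\psi_l(\lambda)$. On $B_0$ this equals $e^{-i\lambda t_0}+O(h)$, for both parities $l$. The set $B_0$ is a fundamental domain modulo $2\pi$. By Parseval's formula and scaling, for small $h$ the parts of the $G_{(n,m)}$, $m\in\Z$, with frequencies in $B_n$ have a covariance matrix bounded below by half the identity.

Let $S$ be a finite set of vertices with largest level $n$. Condition on the noise with frequencies outside $B_n$. This fixes the $G'_p$ of smaller levels, because $3\pi4^{n-1}<\pi4^n$. The $G'_p$ with $p\in S$ of level $n$ have a joint conditional density bounded by $1$. Repeating the argument level by level gives
\[
P\big(|G'_p|\le2h^{1/8}\text{ for all }p\in S\big)\le(4h^{1/8})^{|S|}.
\]
So $\{|G'_p|\le2h^{1/8}\}$ is rare.

\medskip\noindent\emph{Step 4: conclusion.}
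Let $e=\{p,q\}$, and suppose that no event from the five families occurs with index $e$, $p$ or $q$. Then $|G_p|,|G_q|\ge h^{1/8}$, and $\sigma_p,\sigma_q$ are the signs of $G_p,G_q$. This already gives the last claim of the lemma. Moreover
\[
U_e=2G_pG_q+2\delta_e(G_p+G_q)+\delta_e^2+R_e-R_p-R_q,
\]
so that $|U_e+h\zeta_e-2G_pG_q|\le(4h^{3/8}+5h^{1/4})|G_pG_q|$. For small $h$ it follows that $e\notin\cM$.

If $S\subset\cM$, we can therefore assign to each $e\in S$ one of at most $15$ events, in such a way that all the assigned events occur. Each vertex has degree at most $4$, so one of the five families contributes at least $|S|/20$ distinct indices. Hence $P(S\subset\cM)\le(15\gamma(h)^{1/20})^{|S|}$, which proves (\ref{eq:sparse}) for small $h$.
\end{proof}

\subsection{Making the signs consistent}

The product of the $y_e$ along a long path is useless, since the path will contain mistakes. We use the finer levels to correct the guesses at level $0$.

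For $n\ge0$ and even $m$, the vertical edges at $(n,m)$ and $(n,m+2)$, together with the ten horizontal edges between them, form a cycle which we call a \emph{face} of level $n$. A face has width at most $2$. The horizontal edges of level $0$ are called \emph{top edges}. Each top edge lies in one face, and every other edge lies in two. For $m\in\Z$ and $\ell\ge1$, let $\Lambda_\ell(m)$ be the set of faces of level at most $\ell$ whose positions lie in $[m-4\ell,m+4\ell]$. The shift of positions by $2$ preserves the whole construction.

\begin{Lem}\label{Lem:decode}
Let $\rho=2^{-40}$. There is an absolute constant $\eta\in(0,1/20)$ such that, under (\ref{eq:sparse}), there are random signs $\hat\sigma^\ell_m$ and $\hat\sigma_m$, for $m\in\Z$ and $\ell\ge1$, with the following properties.
\begin{enumerate}[(a)]
\item $\hat\sigma_m^\ell$ is a function of the $\sigma_p$ and $y_e$ in $\Lambda_\ell(m)$. It changes sign when all the $\sigma_p$ change sign and the $y_e$ are kept fixed. Its definition commutes with the shift by $2$.
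\item $P(\hat\sigma_m^{\ell'}=\hat\sigma_m\text{ for all }\ell'\ge\ell)\ge1-\rho^\ell$, and $P(\hat\sigma_m\ne\sigma_{(0,m)})\le\rho$.
\item Outside an event of probability at most $2\rho^\ell$, the product $\hat\sigma_m\hat\sigma_{m+1}$ equals a function of the $y_e$ in $\Lambda_\ell(m)\cup\Lambda_\ell(m+1)$ alone.
\end{enumerate}
\end{Lem}

\begin{proof}
\emph{The decoder.} Let $\Lambda$ be a finite set of faces, and write $\cM\cap\Lambda$ for the mistakes among its edges. Call a set $F$ of edges of $\Lambda$ \emph{feasible} if $(-1)^{|F\cap\varphi|}=\prod_{e\in\varphi}y_e$ for every face $\varphi\in\Lambda$. The set $\cM\cap\Lambda$ is feasible. Fix a shift-invariant total order on the edges. Say that $F$ precedes $F'$ if $|F|<|F'|$, or if $|F|=|F'|$ and the first edge of $F\triangle F'$ lies in $F$. Let $\cM_\Lambda$ be the first feasible set. It depends only on the $y_e$ in $\Lambda$.

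Two edges are \emph{adjacent} if they lie in a common face. A finite connected set $K$ of edges is \emph{dense} if $|K\cap\cM|\ge|K|/3$. Let $\Lambda\subset\Lambda'$, and let $K$ be a connected component of
\begin{equation}\label{eq:union}
(\cM\cap\Lambda')\cup\cM_\Lambda\cup\cM_{\Lambda'} .
\end{equation}
We claim the following.
\begin{enumerate}[(i)]
\item $K$ is dense.
\item If all the faces which meet $K$ belong to $\Lambda$, then $K\cap\cM_\Lambda=K\cap\cM_{\Lambda'}$, and $K\cap(\cM\triangle\cM_\Lambda)$ contains an even number of top edges.
\end{enumerate}
A face meets at most one component. So $\cM_\Lambda$ remains feasible if its part in $K$ is replaced by that of $\cM\cap\Lambda$, which gives $|K\cap\cM_\Lambda|\le|K\cap\cM|$. The same holds for $\Lambda'$, and (i) follows. In the situation of (ii), exchanging the parts of $\cM_\Lambda$ and $\cM_{\Lambda'}$ in $K$ keeps both sets feasible. If these parts were different, one of the two sets would be improved. Finally, $K\cap(\cM\triangle\cM_\Lambda)$ meets every face in an even number of edges. Summing over the faces counts the top edges once and the other edges twice. This proves (ii).

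\medskip\noindent\emph{The good events.} Let $\Omega_\ell(m)$ be the event that no dense set $K$ with $|K|\ge\ell$ contains a top edge within distance $2|K|$ of the position $m$. These events increase with $\ell$. An edge is adjacent to at most $22$ others, so it belongs to at most $(22\mathrm e)^n$ connected sets of size $n$. By (\ref{eq:sparse}),
\[
P(\Omega_\ell(m)^c)\le\sum_{n\ge\ell}(4n+2)(22\mathrm e)^n2^n\eta^{n/3}\le\rho^\ell
\]
if $\eta$ is a small enough absolute constant.

\medskip\noindent\emph{The signs.} Say that a connected set $K$ \emph{straddles} $m$ if it has top edges on both sides of $m$. Define
\begin{equation}\label{eq:sighat}
\hat\sigma_m^\Lambda=\sigma_{(0,m)}\prod_K(-1)^{\nu(K,m)} .
\end{equation}
The product is over the components $K$ of $(\cM\cap\Lambda)\cup\cM_\Lambda$ which straddle $m$, and $\nu(K,m)$ is the number of top edges of $K\cap(\cM\triangle\cM_\Lambda)$ to the left of $m$. Put $\hat\sigma^\ell_m=\hat\sigma_m^{\Lambda_\ell(m)}$. Changing all the $\sigma_p$ does not change $\cM$, so (a) holds.

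Suppose that $\Omega_\ell(m)$ occurs, and let $\Lambda=\Lambda_\ell(m)\subset\Lambda'$. A connected set $K$ has width at most $2|K|$. By (i), a component of (\ref{eq:union}) which straddles $m$ therefore has fewer than $\ell$ edges, and all the faces which meet it lie in $\Lambda$. By (ii), the products (\ref{eq:sighat}) for $\Lambda$ and $\Lambda'$ have the same factors. So $\hat\sigma_m^{\Lambda'}=\hat\sigma_m^\ell$. Hence $\hat\sigma_m=\lim_\ell\hat\sigma_m^\ell$ exists a.s. On $\Omega_1(m)$ the product in (\ref{eq:sighat}) is empty. This proves (b).

For (c), let $\Lambda=\Lambda_\ell(m)\cup\Lambda_\ell(m+1)$, let $e$ be the top edge from $m$ to $m+1$, and work on $\Omega_\ell(m)\cap\Omega_\ell(m+1)$. Consider the components of $(\cM\cap\Lambda)\cup\cM_\Lambda$ which straddle $m$, straddle $m+1$, or contain $e$. All have fewer than $\ell$ edges, so (ii) applies to them with $\Lambda'=\Lambda$. If such a component does not straddle $m$, then $\nu(K,m)$ is even, and likewise for $m+1$. We may thus take the products (\ref{eq:sighat}) for $m$ and for $m+1$ over all these components. The two products then differ exactly when $e\in\cM\triangle\cM_\Lambda$. Since $\sigma_{(0,m)}\sigma_{(0,m+1)}$ differs from $y_e$ exactly when $e\in\cM$, we get
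\[
\hat\sigma_m\hat\sigma_{m+1}=y_e\,(-1)^{\mathbf 1\{e\in\cM_\Lambda\}} .\qedhere
\]
\end{proof}

We now fix the constants. Take $\eta$ from Lemma \ref{Lem:decode}, then $h$ from Lemma \ref{Lem:mistakes}, then $J_1$ from Lemma \ref{Lem:muntz}, and put $J_0=J_1+2$. This number depends only on $d_*$.

\subsection{Exact recovery by averaging}

The next lemma uses the two parameters $d_{J-1}$ and $d_J$, which have played no role so far.

\begin{Lem}\label{Lem:average}
Let $j\in\{J-1,J\}$. There are a bounded interval $\Delta$ and a number $b\ne0$ such that, as $N\to\infty$ through the even integers,
\[
\Big\|\sum_{m\in2\Z\cap[0,N)}\hat\sigma_m\,[\xi_j^2](\Delta+m)-b\,\xi_j([0,N])\Big\|_2=o(N^{1-\alpha_j/2}).
\]
\end{Lem}

\begin{proof}
Constants may now depend on everything fixed so far, but not on $N$ or $\ell$. Sums over $m$ run over $2\Z\cap[0,N)$. Write $\xi=\xi_j$, $g=g_{d_j}$, $\alpha=\alpha_j$ and $\alpha'=\alpha_{J-2}$. Note that $\alpha<\alpha'<1/2$.

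Let $G=G_{(0,0)}$. By Lemmas \ref{Lem:mistakes} and \ref{Lem:decode}, $P(\hat\sigma_0\ne\sign G)\le\eta+\rho\le1/10$. Hence
\[
\E[\hat\sigma_0G]\ge\big(\sqrt{2/\pi}-2/\sqrt{10}\big)\|G\|_2>0 .
\]
By Proposition \ref{Pro:span}(a), there is an interval $\Delta$ with $b:=\E[\hat\sigma_0\xi(\Delta)]\ne0$. Put $T_m=[\xi^2](\Delta+m)$.

Set $\tau_m^\ell=\hat\sigma^\ell_m-\hat\sigma_m^{\ell-1}$, with $\hat\sigma^0_m=0$. Then $\hat\sigma_m=\sum_{\ell\ge1}\tau^\ell_m$, $|\tau_m^\ell|\le2$, and $P(\tau_m^\ell\ne0)\le\rho^{\ell-1}$. Let $\bar\tau_m^\ell=\E[\tau^\ell_m|W]$ and $\bar\sigma_m=\E[\hat\sigma_m|W]$. Given $W$, the variables $\tau^\ell_m$ and $\tau^\ell_{m'}$ are independent when $|m-m'|>8\ell$. Therefore
\[
\Big\|\sum_m(\hat\sigma_m-\bar\sigma_m)T_m\Big\|_2\le C\sum_{\ell\ge1}(\ell N)^{1/2}\rho^{\ell/4}=O(N^{1/2}).
\]

It remains to estimate $F_N=\sum_m\bar\sigma_mT_m-b\,\xi([0,N])$. If we change the sign of $W$ and of the $\zeta_p$ at all vertices, then every $\sigma_p$ changes sign and no $y_e$ does. By Lemma \ref{Lem:decode}(a), $F_N$ is an odd function of $W$, so it has mean zero. By the Poincar\'e inequality it is enough to show that $\E\|DF_N\|^2=o(N^{2-\alpha})$. Put
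\[
L_m=\int_m^{m+2}g(x-\cdot)\,dx,\qquad H_m=DT_m-\xi(\Delta+m)L_m .
\]
Then
\begin{equation}\label{eq:three}
DF_N=\sum_mT_mD\bar\sigma_m+\sum_m\bar\sigma_mH_m+\sum_m\big(\bar\sigma_m\xi(\Delta+m)-b\big)L_m .
\end{equation}
The estimate of the first sum below, together with the closedness of $D$, also shows that $F_N$ lies in the domain of $D$. We use the following consequence of H\"older's inequality, valid for random variables $A_m$ and random elements $V_m$ of $L^2(\R)$:
\begin{equation}\label{eq:holder}
\E\Big\|\sum_mA_mV_m\Big\|^2\le\max_m\|A_m\|_4^2\sum_{m,m'}\|\langle V_m,V_{m'}\rangle\|_2 .
\end{equation}

\medskip\noindent\emph{The first sum.}
The variable $\tau_0^\ell$ is a bounded function of the variables $U_v+h\zeta_v$, where $v$ runs over the vertices and edges of $\Lambda_\ell(0)$. There are at most $C\ell4^\ell$ of them. So $\bar\tau_0^\ell=\Phi(U)$, where $U=(U_v)$ and $\Phi$ is a Gaussian convolution of a bounded function. Thus $\Phi$ is smooth with bounded derivatives, and
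\[
D\bar\tau^\ell_0=\sum_v\partial_v\Phi(U)\,DU_v,\qquad\partial_v\Phi(U)=h^{-1}\E[\tau_0^\ell\zeta_v|W].
\]
The conditional Cauchy-Schwarz inequality gives $\|\partial_v\Phi(U)\|_8\le C\rho^{\ell/8}$.

Each $U_v$ is a constant plus a linear combination of variables $V$ of the form $\xi_i(\Delta')$ or $[\xi_i\xi_{i'}](\Delta')$, with $i,i'\le J-2$ and $|\Delta'|\le1$. The absolute values of the coefficients add up to at most $C4^\ell$. Indeed $|\Delta_v|^{-1}\le C4^\ell$, and dilation to level $n$ multiplies $g_{d_i}$ by $4^{n(d_i-1/2)}\le1$. Let $V^{(m)}$ be such a variable with $\Delta'$ shifted by $m$. We claim that
\begin{equation}\label{eq:DV}
\|\langle DV,DV^{(m)}\rangle\|_2\le C(1+|m|)^{-\alpha'},\qquad m\in2\Z.
\end{equation}
For $m=0$ this follows from hypercontractivity. For $|m|\ge2$, all the covariances $C_{ii'}(x-y)$ with $i,i'\le J-2$ are $O(|m|^{-\alpha'})$ on $\Delta'\times(\Delta'+m)$. This settles the linear case. In the quadratic case,
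\[
D[\xi_i\xi_{i'}](\Delta')=\int_{\Delta'}\big(\xi_i(x)g_{d_{i'}}(x-\cdot)+\xi_{i'}(x)g_{d_i}(x-\cdot)\big)dx .
\]
So the inner product is a sum of four integrals of the form (\ref{eq:pos}) whose kernels are such covariances, and (\ref{eq:DV}) follows.

For each $\ell$, $v$ and $V$, apply (\ref{eq:holder}) with $V_m=DV^{(m)}$ and with $A_m$ the shift of $T_0\,\partial_v\Phi(U)$. The triangle inequality gives
\[
\Big(\E\Big\|\sum_mT_mD\bar\sigma_m\Big\|^2\Big)^{1/2}\le C\sum_{\ell\ge1}\ell\,16^\ell\rho^{\ell/8}\,N^{1-\alpha'/2}.
\]
The series converges because $\rho^{1/8}=1/32$. The bound is $o(N^{1-\alpha/2})$ because $\alpha'>\alpha$.

\medskip\noindent\emph{The second sum.}
We have $H_m=\int_{\Delta+m}\xi(x)\big(2g(x-\cdot)-L_m\big)dx$. So $\langle H_0,H_m\rangle$ has the form (\ref{eq:pos}) with kernel $\langle2g(x-\cdot)-L_0,\,2g(y-\cdot)-L_m\rangle$. For large $|m|$ this kernel is $O(|m|^{-\alpha-1})$, by the mean value theorem applied to $C_{jj}$. For the remaining $m$, the norm $\|\langle H_0,H_m\rangle\|_2$ is finite by hypercontractivity. By (\ref{eq:holder}), the second sum has mean square norm $O(N)$.

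\medskip\noindent\emph{The third sum.}
Its mean square norm is
\[
\sum_{m,m'}\Cov\big(\bar\sigma_m\xi(\Delta+m),\,\bar\sigma_{m'}\xi(\Delta+m')\big)\,\langle L_m,L_{m'}\rangle .
\]
The shift of white noise is mixing, so the covariances tend to $0$ as $|m-m'|\to\infty$. Also $0\le\langle L_m,L_{m'}\rangle\le C(1+|m-m'|)^{-\alpha}$. Hence the expression is $o(N^{2-\alpha})$. All three sums in (\ref{eq:three}) are thus negligible.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{Thm:main}]
We first prove that $\cE_t\subset\cG_{s,t}$. For this we may discard components, so that $J=J_0$ and $d_*\le d_1<\ldots<d_J$. By translation and scaling, it suffices to treat $[s,t]=[0,1]$.

Let $N\geq1$, and consider intervals $\Delta'\subset[0,N]$. Proposition \ref{Pro:var} with $i=j$ and $k=k_j$ shows that all the $[\xi_j^2](\Delta')$ are $\cG_{0,N}$-measurable. A second application, with $k=2$, shows the same for all the $[\xi_i\xi_j](\Delta')$. Hence $Q_v$ is $\cG_{0,N}$-measurable whenever $\Delta_v\subset[0,N]$.

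Let $i,j\in\{J-1,J\}$, and let $A,A'$ be compact subintervals of $(0,1)$. Let $(\Delta^i,b_i)$ and $(\Delta^j,b_j)$ be given by Lemma \ref{Lem:average}. Put $c_N=N^{-2+(\alpha_i+\alpha_j)/2}$ and
\begin{align*}
\Pi_N&=c_N\,\xi_i(NA)\,\xi_j(NA'),\\
\widehat\Pi_N&=\frac{c_N}{b_ib_j}\sum_{m\in2\Z\cap NA}\ \sum_{m'\in2\Z\cap NA'}\hat\sigma_m\hat\sigma_{m'}\,[\xi_i^2](\Delta^i+m)\,[\xi_j^2](\Delta^j+m').
\end{align*}
By Lemma \ref{Lem:average} and stationarity, $\widehat\Pi_N-\Pi_N\to0$ in $L^1(\Omega)$.

Each $\hat\sigma_m\hat\sigma_{m'}$ in $\widehat\Pi_N$ is a product of consecutive factors $\hat\sigma_n\hat\sigma_{n+1}$, and at most $N$ different factors occur in all. Apply Lemma \ref{Lem:decode}(c) to them with $\ell=[\sqrt N]$. For large $N$, all the intervals involved lie in $[0,N]$. So outside an event of probability at most $2N\rho^\ell$, the variable $\widehat\Pi_N$ equals one which is measurable with respect to $\cG_{0,N}\vee\sigma\{\zeta_v\}$. The $\zeta_v$ are independent of $W$, and $\Pi_N$ is a function of $W$. By Fubini's theorem we may fix suitable values of the $\zeta_v$, and we obtain
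\[
\inf\big\{\E\min(1,|\Pi_N-F|):\ F\text{ is $\cG_{0,N}$-measurable}\big\}\longrightarrow0 .
\]
Brownian scaling maps the pair $(\Pi_N,\cG_{0,N})$ to $(\Pi_1,\cG_{0,1})$. So the infimum does not depend on $N$, and it equals $0$. Hence $\xi_i(A)\xi_j(A')$ is $\cG_{0,1}$-measurable. By Proposition \ref{Pro:span}(b), b ilinearity and $L^1$ convergence, so is $W(f)W(f')$ for all $f,f'\in L^2(-\infty,1]$. This proves $\cE_t\subset\cG_{s,t}$.

Now return to the full vector. Clearly $\cG_{s,t}\subset\cF_t$. If all the orders are even, then $\mathbf Z$ is invariant under $W\mapsto-W$, so $\cG_{s,t}=\cE_t$. If some $k_j$ is odd, put $F=[\xi_j^{k_j}]([s,t])$. Then $\theta F$ is even, hence $\cG_{s,t}$-measurable. A nonzero multiple Wiener-It\^o integral has a density \citep[Theorem 2.10.1]{NP12}, so $F\ne0$ a.s. Therefore $\theta=(\theta F)/F$ is $\cG_{s,t}$-measurable, and $\cG_{s,t}=\cF_t$.
\end{proof}

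\begin{proof}[Proof of Theorem \ref{Thm:pred}]
The multiple integral in the statement is $\E[Z_{d_j}^{(k_j)}(u)|\cF_t]$. If some order is odd, then $\cG_{s,t}=\cF_t$ and we are done. Otherwise the integral is an even function of $W$, so it is measurable with respect to $\cE_t=\cG_{s,t}$, and the tower property applies.

Given $\cF_0$, the process $\{\theta W(t),t\ge0\}$ is a standard Brownian motion, so it is independent of $\cE_0\subset\cF_0$. The last identity holds because $\cG_{0,t}=\cE_t$ is generated by $\{\widetilde W(u),u\le t\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:scalar}]
Let $\Delta\subset[s,t]$, and form the centered quadratic variation of $\sum_jc_jZ^{(2)}_{d_j}$ over $N$ equal parts of $\Delta$. By Proposition \ref{Pro:var} with $k=2$, the term with indices $i,j$ has order $N^{-1+(\alpha_i+\alpha_j)/2}$. Since $\alpha_1>\alpha_j$ for $j>1$, the variation multiplied by $N^{1-\alpha_1}$ converges in $L^2$ to a nonzero multiple of $[\xi_1^2](\Delta)$. We thus recover the increments of $Z^{(2)}_{d_1}$ in $[s,t]$. Subtracting $c_1Z^{(2)}_{d_1}$ and repeating, we recover those of every component. Now apply Theorem \ref{Thm:main}.
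\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:discrete}]
By Theorem \ref{Thm:BT}, the processes $\mathbf Y_N,Y'_{1,N},\ldots,Y'_{M,N}$ converge jointly, in finite-dimensional distributions, to $\mathbf Z,Z'_1,\ldots,Z'_M$. Here $Z'_l$ is either $W$ or a Hermite process of order $k_l'$ driven by $W$. The variables $\theta^{k'_l}Z'_l(t_l)$ are even and $\cF_1$-measurable, so they are $\cG_{s,1}$-measurable by Theorem \ref{Thm:main}. They can therefore be approximated in probability by continuous functions of finitely many increments. Choose $u_i$ and $\Psi_l$ so that, with $\mathbf V=(\mathbf Z(u_i)-\mathbf Z(s))_{i\le r}$,
\[
P\Big(\max_l\big|\Psi_l(\mathbf V)-\theta^{k'_l}Z'_l(t_l)\big|\ge\eta\Big)\le\eta .
\]
This choice involves only the law of the limit. The set
\[
\Big\{(\mathbf v,\mathbf z):\min_{\vartheta=\pm1}\max_l|\Psi_l(\mathbf v)-\vartheta^{k_l'}z_l|\ge\eta\Big\}
\]
is closed and has probability at most $\eta$ under the limit law. The portmanteau theorem completes the proof.
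\end{proof}

\end{document}
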